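# Sharp Alignment Bounds for Model Stitching

Claude

*Autonomous unpublished manuscript*

## Abstract

Insulla, Huang and Rosasco bound the error of stitching one representation into another by the trace $\tilde A_2$ of a residual covariance. We determine how far this bound can be improved. Without distributional assumptions it cannot be improved, even for scalar tasks. For jointly Gaussian representations and Lipschitz heads with $t$ outputs, $\tilde A_2$ can be replaced by an explicit water-filling functional $\Phi_t$, which can be smaller by a factor of order $d/t$ in dimension $d$. When the source is at least as wide as the target, one linear stitcher achieves this for all heads at once. Our main result is a matching lower bound. For every residual spectrum, we construct a pair and a head on which no affine stitcher has error below $(1-o(1))\Phi_t$ as $t\to\infty$. We deduce a dimension-free bound in terms of kernel alignment, with optimal constant $\sqrt{32/27}$.

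## 1 Introduction

Networks trained separately often learn similar representations, and there are two common ways to measure this. The geometric way compares their kernels (Cristianini et al., 2001; Kornblith et al., 2019) through the alignment

$$A=\frac{\langle K_1,K_2\rangle}{\|K_1\|\,\|K_2\|}.$$

The functional way is stitching (Lenc and Vedaldi, 2015; Bansal et al., 2021). The representation $f_1$ of one model is passed through a linear map into the frozen head $g$ of another model $g\circ f_2$. Insulla, Huang and Rosasco (2025, Theorem 1) connected the two. If $g$ is $\kappa$-Lipschitz and the second model has squared risk $\mathcal R_2$, the best stitched risk satisfies

$$\mathcal R^{\rm stitch}_{1,2}\le\Big(\sqrt{\mathcal R_2}+\kappa\sqrt{\tilde A_2}\Big)^2,\qquad \tilde A_2=\min_S\mathbb E\|Sf_1-f_2\|^2. \tag{1}$$

They note that $\tilde A_2$ differs from kernel alignment. Harvey et al. (2024) and Maystre et al. (2025) give bounds that use the kernels themselves. The latter show that a rotation matches $d$-dimensional features with mean squared error at most $\sqrt{2d}\,\|K_1-K_2\|$, and that this is tight.

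These bounds charge for the mismatch in every direction, although a head usually has far fewer outputs than inputs. Finer results are known for linear readouts (Boix-Adserà et al., 2022; Harvey et al., 2024). A nonlinear head, however, can respond to every direction through a single output. Experiments also show that the least-squares stitcher behind (1) can be outperformed (Csiszárik et al., 2021; Mai et al., 2026), sometimes by a plain rotation (Maystre et al., 2025).

In this paper we find the quantity that should replace $\tilde A_2$. The central case is that of jointly Gaussian representations, where the second moments used by alignment determine the whole law. Our contributions are the following.

**(a)** We determine the optimal bound for Gaussian representations when the source is at least as wide as the target.

- One linear stitcher, computed without labels, replaces $\tilde A_2$ by $\Phi_t$ for every head with $t$ outputs (Theorem 1).
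- For every pair with a whitened target, we find an asymptotically minimax label-free stitcher, even among nonlinear maps (Theorem 2).
- For every residual spectrum, $\Phi_t$ is optimal up to a factor $1-O(\sqrt{\log t/t})$, even against stitchers tuned to the task (Theorem 3).
- The error is at most $\sqrt{32t/27}\,\sqrt{1-A^2}\,\|K_2\|$, and the constant cannot be lowered (Theorem 4).

**(b)** We determine what happens without these assumptions.

- For a narrow source, label-free, task-tuned linear and task-tuned affine stitching have different errors. We find each up to an absolute constant, for every Gaussian pair (Theorem 5).
- Without joint Gaussianity, (1) can be an equality for a scalar head, even if each representation is exactly Gaussian (Theorem 6).

**Structure of the paper.** Section 2 fixes notation. Section 3 defines $\Phi_t$ and relates it to kernel alignment. Section 4 proves the upper and lower bounds, and Section 5 concludes. The lemmas are proved in the Appendix.

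## 2 Preliminaries

**Setup.** We regard $f_1\in\mathbb R^{d_1}$ and $f_2\in\mathbb R^{d_2}$ as centered random vectors. Write $\Sigma_{p,q}=\mathbb E f_pf_q^T$, and assume $\Sigma_{1,1}$ and $\Sigma_{2,2}$ are invertible. Put

$$\xi=\Sigma_{1,1}^{-1/2}f_1,\qquad L=\mathbb E f_2\xi^T,\qquad f_2=L\xi+w.$$

The explained covariance is $M=LL^T$. The **residual covariance** is $\Gamma=\mathbb Eww^T=\Sigma_{2,2}-M$. Its eigenvalues are $\gamma_1\ge\gamma_2\ge\cdots$, and $\tilde A_2=\operatorname{Tr}\Gamma$. We call $(f_1,f_2)$ a **Gaussian pair** if it is jointly Gaussian. In that case $w$ is independent of $f_1$.

**Heads and stitchers.** Let $\mathcal G_t$ be the set of $1$-Lipschitz maps $\mathbb R^{d_2}\to\mathbb R^t$. A stitcher is a map $s$ with $\mathbb E\|s(f_1)\|^2<\infty$. Its error is

$$\mathcal E(g,s)=\mathbb E\|g(s(f_1))-g(f_2)\|^2 .$$

By Minkowski's inequality and scaling, any upper bound on $\sup_{g\in\mathcal G_t}\inf_S\mathcal E(g,S)$ can replace $\tilde A_2$ in (1), for arbitrary labels. Conversely, $\mathcal E(g,s)$ is the stitched risk for the task $y=g(f_2)$, where $\mathcal R_2=0$. It therefore suffices to study $\mathcal E$.

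**Kernel alignment.** For the linear kernels of $f_1$ and $f_2$ we have $\|K_q\|=\|\Sigma_{q,q}\|_F$ and $\langle K_1,K_2\rangle=\|\Sigma_{1,2}\|_F^2$.

**Ky Fan norms.** For a nonnegative vector $c$, let $\|c\|_{(t)}$ be the sum of its $t$ largest entries, padding with zeros if needed. It is the maximum of $\langle c,\theta\rangle$ over

$$\mathcal P_t=\Big\{\theta\in[0,1]^{d_2}:\ \textstyle\sum_i\theta_i\le t\Big\}.$$

For a matrix $D\succeq0$, the notation $\|D\|_{(t)}$ refers to its eigenvalues.

## 3 Misalignment for Tasks with $t$ Outputs

### 3.1 Definition and spectral interpretation

Define

$$\Phi_t=\max_{\theta\in\mathcal P_t}\sum_i\gamma_i\,\theta_i(2-\theta_i).$$

Since $\theta\le\theta(2-\theta)\le\min\{2\theta,1\}$ on $[0,1]$,

$$\|\Gamma\|_{(t)}\le\Phi_t\le\min\{2\|\Gamma\|_{(t)},\ \tilde A_2\}. \tag{2}$$

Moreover, $\Phi_t=\tilde A_2$ exactly when $t\ge\operatorname{rank}\Gamma$.

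**Water-filling.** Suppose $t<\operatorname{rank}\Gamma$. Choose $\lambda>0$ so that the numbers $\theta_i=(1-\lambda/\gamma_i)_+$ sum to $t$. At this point the partial derivatives of the concave objective are $2\min\{\gamma_i,\lambda\}$, so it is a maximizer. Hence

$$\Phi_t=\sum_{\gamma_i>\lambda}\Big(\gamma_i-\frac{\lambda^2}{\gamma_i}\Big).$$

If $\Gamma$ has $m\ge t$ equal nonzero eigenvalues, then $\Phi_t=\big(1-(1-t/m)^2\big)\tilde A_2$.

**A version with canonical correlations.** For $\eta_i\ge0$ and $\rho_i\in[0,1]$, define

$$\Psi_t(\eta,\rho)=\max_{\theta\in\mathcal P_t}\sum_i\eta_i\,a_i(2-a_i),\qquad a_i=\theta_i(1-\rho_i).$$

Thus $\Phi_t=\Psi_t(\gamma,0)$.

**Lemma 1.** *Let $\theta$ be a maximizer and put $c_i=\eta_i(1-\rho_i)(1-a_i)$. Then $\sum_i\eta_ia_i(1-a_i)=\|c\|_{(t)}$, and so*

$$\Psi_t=\sum_i\eta_ia_i^2+2\|c\|_{(t)}=\sum_i\eta_ia_i+\|c\|_{(t)}.$$

*Also $c_i\le\|c\|_{(t)}/t$ whenever $\theta_i<1$, and $(1-1/t)\Psi_t\le\Psi_{t-1}\le\Psi_t$.*

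### 3.2 Relation to kernel alignment

Bounding $\tilde A_2$ by kernel alignment costs a factor that depends on the dimension. For $\Phi_t$ it does not.

**Lemma 2.** *For every pair, $\Phi_t\le\sqrt{32t/27}\,\sqrt{1-A^2}\,\|K_2\|$.*

## 4 Stitching: Sharp Error Bounds

### 4.1 Stitching error bounds with $\Phi_t$

The next lemma lets us change the coupling of two Gaussian vectors at a cost that involves only $t$ directions. It is an application of Gaussian interpolation (Kahane, 1986; Houdré and Pérez-Abreu, 1995).

**Lemma 3.** *Let $(U,Y)$ and $(U',Y')$ be centered Gaussian vectors in $\mathbb R^{d_2}\times\mathbb R^{d_2}$, with $U'$ distributed as $U$ and $Y'$ as $Y$. Suppose $D=\mathbb EU'Y'^T-\mathbb EUY^T$ is symmetric and positive semidefinite. Then for every $g\in\mathcal G_t$,*

$$\mathbb E\|g(U)-g(Y)\|^2\le\mathbb E\|U'-Y'\|^2+2\|D\|_{(t)}.$$

**Theorem 1.** *Let $(f_1,f_2)$ be a Gaussian pair with $d_1\ge d_2$. There is a matrix $S_t$, depending only on $t$ and the second moments, such that $\mathcal E(g,S_t)\le\Phi_t$ for all $g\in\mathcal G_t$. Hence, for every $\kappa$-Lipschitz head with $t$ outputs,*

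$$\mathcal R^{\rm stitch}_{1,2}\le\Big(\sqrt{\mathcal R_2}+\kappa\sqrt{\Phi_t}\Big)^2 .$$

*Proof.* If $t\ge\operatorname{rank}\Gamma$, use least squares. Otherwise work in an eigenbasis of $\Gamma$, take the water-filling maximizer $\theta$, and put

$$B=\operatorname{diag}(1-\theta_i),\qquad \Sigma_*=M+B^2\Gamma.$$

All $\theta_i<1$, so $\Sigma_*$ is invertible. Since $d_1\ge d_2$, there is a polar decomposition $\Sigma_*^{-1/2}L=TO$ with $T\succeq0$ and $OO^T=I$. Define

$$S_t=\Sigma_*^{1/2}\,O\,\Sigma_{1,1}^{-1/2}.$$

The vector $U=S_tf_1$ has covariance $\Sigma_*$, and

$$C:=\mathbb EUf_2^T=\Sigma_*^{1/2}OL^T=\Sigma_*^{1/2}T\Sigma_*^{1/2}.$$

Now $T^2=\Sigma_*^{-1/2}M\Sigma_*^{-1/2}\preceq I$. Hence $T^2\preceq T\preceq I$, which means $M\preceq C\preceq\Sigma_*$.

Apply Lemma 3 with $Y=Y'=f_2$ and $U'=L\xi+Bw$. The covariance of $U'$ is also $\Sigma_*$, and $D=M+B\Gamma-C$ satisfies

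$$0\preceq B\Gamma-B^2\Gamma\preceq D\preceq B\Gamma .$$

Therefore $\mathcal E(g,S_t)\le\sum_i\gamma_i\theta_i^2+2\|B\Gamma\|_{(t)}$. This equals $\Phi_t$ by Lemma 1. ∎

*Remark 1.* Theorem 1 is within a factor of two of the truth for every pair. Let $g$ project onto the top $t$ eigenvectors of $\Gamma$. Since $w$ is centered and independent of $f_1$, every stitcher has

$$\mathcal E(g,s)\ge\|\Gamma\|_{(t)}\ge\Phi_t/2. \tag{3}$$

The next two subsections close this gap with nonlinear heads.

*Remark 2.* Least squares produces features of covariance $M$, and $S_t$ restores part of the missing variance. Trading squared error for the correct output law is the idea behind the perception–distortion tradeoff (Blau and Michaeli, 2018; Freirich et al., 2021). Maps that whiten, rotate and recolor are used for word embeddings (Artetxe et al., 2018). The matrix $C$ is the geometric mean of $M$ and $\Sigma_*$ (Pusz and Woronowicz, 1975).

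### 4.2 Lower bounds for label-free stitchers

Suppose $\Sigma_{2,2}$ and $\Gamma$ commute, as they do whenever $f_2$ is whitened. In a common eigenbasis write $\Sigma_{2,2}=\operatorname{diag}(\eta_i)$ and $M=\operatorname{diag}(\eta_i\rho_i^2)$. The $\rho_i\in[0,1]$ are the canonical correlations. For $t\ge2$ put

$$\varepsilon_t=\sqrt{\frac{\log t}{t-1}}+\frac{3}{2t}.$$

**Theorem 2.** *Let $(f_1,f_2)$ be such a Gaussian pair with $d_1\ge d_2$, and let $\Psi_t=\Psi_t(\eta,\rho)$.*

*(i) Some linear stitcher $S$ has $\mathcal E(g,S)\le\Psi_t$ for all $g\in\mathcal G_t$.*

*(ii) For $t\ge2$, there is a random head $h\in\mathcal G_t$, taking finitely many values, such that every stitcher $s$, linear or not, has $\mathbb E_h\,\mathcal E(h,s)\ge(1-\varepsilon_t)\Psi_t$.*

The head in (ii) copies at most $t-1$ randomly chosen coordinates. Its last output tests whether the other coordinates have been shrunk. A stitcher that shrinks to reduce the first error pays through the second.

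*Proof.* (i) Write $\Sigma_{2,2}^{-1/2}L=\operatorname{diag}(\rho_i)\,O$ with $OO^T=I$. With $a$ and $c$ as in Lemma 1, take

$$U=Sf_1=\operatorname{diag}\big((1-a_i)\sqrt{\eta_i}\big)O\xi,\qquad U'=\operatorname{diag}(1-a_i)f_2,\qquad Y=Y'=f_2.$$

Then $D=\operatorname{diag}(c_i)$. Lemmas 3 and 1 give $\mathcal E(g,S)\le\sum_i\eta_ia_i^2+2\|c\|_{(t)}=\Psi_t$.

(ii) **The head.** Now let $\theta,a,c$ correspond to a maximizer for $\Psi_{t-1}$. The vertices of $\mathcal P_{t-1}$ are indicator vectors. So there is a random set $I$ with $|I|\le t-1$ and $\mathbb P(i\in I)=\theta_i$. Let $J$ be its complement, and define

$$q_J=\sum_{i\in J}a_i\eta_i-2\Big(\log t\sum_{i\in J}a_i^2\eta_i^2\Big)^{1/2},\qquad 
\mathcal T_J=\Big\{v\in\mathbb R^J:\sum_{i\in J}a_iv_i^2\ge q_J\Big\}.$$

We use the following tail bound (Laurent and Massart, 2000, Lemma 1). For independent standard Gaussians $Z_i$ and weights $\omega_i\ge0$,

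$$\mathbb P\Big(\sum_i\omega_i(Z_i^2-1)<-2\|\omega\|\sqrt x\Big)\le e^{-x}.$$

Writing $z=f_2$, it gives $\mathbb P(z_J\in\mathcal T_J)\ge1-1/t$ for each fixed $J$. The head is

$$h_I(v)=\big(v_I,\ \operatorname{dist}(v_J,\mathcal T_J)\big),$$

padded with zeros to $t$ outputs. It is $1$-Lipschitz because $I$ and $J$ are disjoint.

**The last output.** Let $b=s(f_1)$. Every $i\in J$ has $a_i\le\theta_i<1$. For $0\le a<1$ and real $v,b$,

$$(v-b)^2-av^2+\frac{a}{1-a}b^2=\frac{((1-a)v-b)^2}{1-a}\ge0 .$$

Summing over $J$ gives $\operatorname{dist}(b_J,\mathcal T_J)^2\ge q_J-\sum_{i\in J}\frac{a_i}{1-a_i}b_i^2$. The distance output of $h_I(z)$ vanishes when $z_J\in\mathcal T_J$. So the squared error in that output is at least

$$q_J\,\mathbf 1\{z_J\in\mathcal T_J\}-\sum_{i\in J}\frac{a_i}{1-a_i}b_i^2 .$$

Add the error $\|b_I-z_I\|^2$, and average over the data and over $I$. Using Jensen's inequality for the square root, we obtain

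$$\mathbb E_I\,\mathcal E(h_I,s)\ge\sum_iW_i-\frac1t\sum_i(1-\theta_i)a_i\eta_i-2\Big(\log t\sum_i(1-\theta_i)a_i^2\eta_i^2\Big)^{1/2}, \tag{4}$$

where

$$W_i=\theta_i\,\mathbb E(b_i-z_i)^2+(1-\theta_i)a_i\Big(\eta_i-\frac{\mathbb Eb_i^2}{1-a_i}\Big).$$

The second term of $W_i$ is omitted if $\theta_i=1$.

**The main term.** Write $\mathbb Eb_i^2=\eta_iu^2$ with $u\ge0$. Since $w$ is centered and independent of $b$, we have $\mathbb Eb_iz_i=\mathbb Eb_i(L\xi)_i\le\eta_i\rho_iu$. If $\theta_i<1$, we complete the square using $\theta_i-a_i=\theta_i\rho_i$:

$$\frac{W_i}{\eta_i}\ge\theta_i(1-2\rho_iu+u^2)+(1-\theta_i)a_i\Big(1-\frac{u^2}{1-a_i}\Big)
=a_i(2-a_i)+\frac{\theta_i\rho_i}{1-a_i}(u-1+a_i)^2 .$$

If $\theta_i=1$, then $W_i/\eta_i\ge1-\rho_i^2=a_i(2-a_i)$. Hence $\sum_iW_i\ge\Psi_{t-1}$.

**The two corrections.** Put $k=\|c\|_{(t-1)}$. Lemma 1 gives $\sum_i(1-\theta_i)a_i\eta_i\le k\le\Psi_{t-1}/2$. It also gives $(1-\theta_i)a_i\eta_i\le c_i\le k/(t-1)$ when $\theta_i<1$. Therefore

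$$\sum_i(1-\theta_i)a_i^2\eta_i^2\le\frac{k}{t-1}\sum_ia_i\eta_i=\frac{k(\Psi_{t-1}-k)}{t-1}\le\frac{\Psi_{t-1}^2}{4(t-1)}.$$

So the right side of (4) is at least $\Psi_{t-1}-\big(\frac1{2t}+\sqrt{\log t/(t-1)}\big)\Psi_t$. The claim follows from $\Psi_{t-1}\ge(1-1/t)\Psi_t$. ∎

*Remark 3.* Take $\Sigma_{1,1}=\Sigma_{2,2}=I_d$, $\Sigma_{1,2}=\rho I_d$ and $t\le d$. The stitcher in (i) and its error bound are

$$S=\Big(1-\frac td(1-\rho)\Big)I,\qquad \Psi_t=2t(1-\rho)-\frac{t^2}{d}(1-\rho)^2 .$$

As $t$ grows, $S$ moves from the Procrustes rotation $I$ to the least-squares map $\rho I$. By contrast, least squares has error at least $(1-\rho)^2(\mathbb E\|f_2\|)^2\ge(1-\rho)^2(d-1)$ on the scalar head $\|\cdot\|$.

### 4.3 Lower bounds for task-tuned stitchers

In (1) the stitcher is chosen after the head, so we need a single head that defeats every stitcher. Fix any spectrum $\gamma_1\ge\dots\ge\gamma_m>0$. Let $\zeta\sim\mathcal N(0,1)$ and $w,w'\sim\mathcal N(0,\operatorname{diag}\gamma)$ be independent, and put

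$$f_1=(\sigma\zeta,\ w'),\qquad f_2=(\sigma\zeta,\ w). \tag{5}$$

The two representations have the same law, $\Gamma=\operatorname{diag}(0,\gamma)$, and $A\to1$ as $\sigma\to\infty$.

The next lemma uses the shared coordinate to supply the randomness of a random head. This is in the spirit of the purification of mixed strategies (Dvoretzky et al., 1951). The added difficulty is that the stitcher controls the coordinate from which the randomness is read.

**Lemma 4.** *Let $h:\mathbb R^m\to\mathbb R^t$ be a random $1$-Lipschitz map taking finitely many values. Let*

$$V=\inf_{b\in\mathbb R^m}\mathbb E_h\mathbb E_w\|h(b)-h(w)\|^2 .$$

*For every $\delta>0$ there is one $g\in\mathcal G_t$ such that, for all large $\sigma$, every affine stitcher for the pair (5) has $\mathcal E(g,s)\ge V-\delta$.*

**Theorem 3.** *Let $\delta>0$.*

*(i) For every $t\ge2$ and every spectrum $\gamma$, there is $g\in\mathcal G_t$ such that, for the pair (5) with $\sigma$ large,*

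$$\inf_{s\ \rm affine}\mathcal E(g,s)\ge(1-\varepsilon_t)\Phi_t-\delta .$$

*(ii) For every $t\ge1$, if $\gamma_1=\dots=\gamma_m=1$ and $m$ is large, the same holds with right side $2t-\delta$. Thus the constant in the bound $2\|\Gamma\|_{(t)}$ is optimal for each $t$, including scalar tasks.*

*Proof.* (i) Apply Theorem 2(ii) to the independent pair $(w',w)$ and to constant stitchers. Here $\eta=\gamma$ and $\rho=0$, so the random head has $V\ge(1-\varepsilon_t)\Phi_t$. Now apply Lemma 4.

(ii) Fix $\beta\in(0,1)$. Let $I$ be a uniformly random $t$-subset, and let $h(b)=(1-\beta)b_I\pm\beta\|b\|e_1$ with an independent uniform sign. This map is $1$-Lipschitz, and

$$\mathbb E_h\mathbb E_w\|h(b)-h(w)\|^2=(1-\beta)^2\,t\Big(1+\frac{\|b\|^2}{m}\Big)+\beta^2\,\mathbb E(\|b\|-\|w\|)^2 .$$

If $\|b\|\ge(1-\beta)\sqrt m$, the first term is at least $2t(1-\beta)^4$. For the remaining $b$, the second term tends to infinity uniformly as $m\to\infty$, because $\mathbb E\|w\|/\sqrt m\to1$. Hence $V\ge2t(1-\beta)^4$ for large $m$. Take $\beta$ small and apply Lemma 4. ∎

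*Remark 4.* On the pair (5), least squares outputs $(\sigma\zeta,0)$. For the scalar head $(u,b)\mapsto\|b\|$, its error is exactly $\tilde A_2$. So Theorem 1 cannot be obtained by a better analysis of least squares.

### 4.4 The optimal bound with kernel alignment

**Theorem 4.** *For every Gaussian pair with $d_1\ge d_2$ and every $g\in\mathcal G_t$,*

$$\mathcal E(g,S_t)\le\sqrt{\frac{32}{27}}\ \sqrt{t\,(1-A^2)}\ \|K_2\| .$$

*No smaller constant is valid for all $t$, even if $S_t$ is replaced by the best affine stitcher for $g$.*

*Proof.* The inequality follows from Theorem 1 and Lemma 2.

For optimality, take $t$ even, $m=3t/2$ and $\gamma_1=\dots=\gamma_m=1$, so that $\Phi_t=4t/3$. Take the head and pair of Theorem 3(i) with $\delta=1$. Replace $f_1$ by $(\sigma\zeta,\epsilon w')$ with $\epsilon>0$. This is an invertible linear change, so the best affine error is unchanged. As $\epsilon\to0$,

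$$(1-A^2)\|K_2\|^2=\sigma^4+m-\frac{\sigma^8}{\sigma^4+\epsilon^4m}\longrightarrow m .$$

Any valid constant is therefore at least $\big((1-\varepsilon_t)\frac{4t}{3}-1\big)/\sqrt{3t^2/2}$. This tends to $\sqrt{32/27}$. ∎

### 4.5 Removing the assumptions

**Narrow sources.** Let $\tau$ be the sum of all but the $d_1$ largest eigenvalues of $\Sigma_{2,2}$. Below, $g$ ranges over $\mathcal G_t$ and $S$ over linear maps.

**Theorem 5.** *For every Gaussian pair, of any dimensions,*

$$\begin{aligned}
\text{(i)}\qquad&&\max\{\Phi_t/2,\ \tau\}&\le\inf_S\sup_g\mathcal E(g,S)\le\big(\sqrt{\Phi_t}+\sqrt\tau\big)^2,\\
\text{(ii)}\qquad&&\tfrac16\big(\Phi_t+\tilde A_2/d_1\big)&\le\sup_g\inf_S\mathcal E(g,S)\le\Phi_t+\tilde A_2/d_1,\\
\text{(iii)}\qquad&&\Phi_t/2&\le\sup_g\inf_{s\ \rm affine}\mathcal E(g,s)\le\Phi_t .
\end{aligned}$$

*The upper bound in (iii) holds for any law of $f_1$, provided $w$ is Gaussian and independent of $f_1$.*

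*Proof.* By (3), all three quantities are at least $\|\Gamma\|_{(t)}\ge\Phi_t/2$.

(i) The head $\operatorname{dist}(\cdot,\operatorname{range}S)$ has error at least $\tau$, since the range has dimension at most $d_1$. For the upper bound we may assume $d_1<d_2$. Let $\Pi$ project onto the top $d_1$ eigenvectors of $\Sigma_{2,2}$. The pair $(f_1,\Pi f_2)$ has residual covariance $\Pi\Gamma\Pi$, whose eigenvalues are at most those of $\Gamma$. Apply Theorem 1 within the range of $\Pi$. Then use $\mathbb E\|f_2-\Pi f_2\|^2=\tau$ and Minkowski's inequality.

(iii) Let $\theta$ be a maximizer for $\Phi_t$, and put $B=\operatorname{diag}(1-\theta_i)$ in an eigenbasis of $\Gamma$. Let $w'$ be an independent copy of $w$. Fix $u\in\mathbb R^{d_2}$ and $r\ge0$. Apply Lemma 3 to $g(u+\cdot)$, with the pairs $(rBw',w)$ and $(rBw,w)$:

$$\mathbb E\|g(u+rBw')-g(u+w)\|^2\le\sum_i\gamma_i\big(1-r(1-\theta_i)\big)^2+2r\|B\Gamma\|_{(t)} . \tag{6}$$

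For $r=1$ the right side is $\Phi_t$. Put $u=L\xi$ and average over $\xi$. Some value of the bias $Bw'$ then gives error at most $\Phi_t$.

(ii) Let $r=\|\xi\|/\sqrt{d_1}$, so that $\mathbb Er^2=1$. Watson's (1959) bounds on ratios of gamma functions give

$$\frac{d_1}{d_1+1}\le(\mathbb Er)^2\le\frac{2d_1}{2d_1+1}. \tag{7}$$

For the upper bound, use the random linear stitcher $f_1\mapsto(L+B\Gamma^{1/2}G/\sqrt{d_1})\xi$, where $G$ has independent standard Gaussian entries. Given $\xi$, its output has the law of $L\xi+rBw'$. By (6) and (7), its mean error is at most $\Phi_t+2(1-\mathbb Er)\tilde A_2\le\Phi_t+\tilde A_2/d_1$.

For the lower bound, let $\Pi$ now project onto the orthogonal complement of the range of $L$. Take $g(z)=\|\Pi z\|$, so that $g(f_2)=\|\Pi w\|$. For linear $S$ we have $g(Sf_1)=r\psi$, where $\psi$ depends only on $\xi/\|\xi\|$. The variable $r$ is independent of $(\psi,w)$. Averaging over $r$ and minimizing over $\psi$ gives

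$$\mathcal E(g,S)\ge\big(1-(\mathbb Er)^2\big)\,\mathbb E\|\Pi w\|^2\ge\frac{\operatorname{Tr}\Pi\Gamma}{3d_1}\ge\frac{\tilde A_2-d_1\gamma_1}{3d_1}.$$

Write $\Delta$ for the middle quantity in (ii). Then $\tilde A_2/d_1\le3\Delta+\gamma_1\le4\Delta$ and $\Phi_t\le2\Delta$. Adding these proves the claim. ∎

**Non-Gaussian pairs.** Some assumption on the joint law is necessary, and Gaussian marginals are not enough.

**Theorem 6.** *Let $g=\|\cdot\|$, a scalar head.*

*(i) For every $d$, there is a pair in which $f_1$ and $f_2$ each have law $\mathcal N(0,I_d)$, $A\ge1-2/d$, and $\Phi_1\le2\tilde A_2/d$ with $\tilde A_2>0$. For every value of $\mathcal R_2$, there are labels for which (1) is an equality.*

*(ii) For any prescribed second moments and any $\delta>0$, some pair with these moments has $\mathcal E(g,s)\ge\tilde A_2-\delta$ for every stitcher $s$.*

*Proof.* (i) Let $u$ be uniform on the unit sphere, and let $r_1,r_2$ be $\chi_d$ variables, all independent. Put $f_q=r_qu$. Then $\Sigma_{1,2}=\rho I$ with $\rho=(\mathbb Er_1)^2/d$, and $d/(d+1)\le\rho<1$ by (7). Hence $A=\rho^2\ge1-2/d$ and $\Gamma=(1-\rho^2)I$. The bound on $\Phi_1$ follows from (2).

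Let $v=r_2-\rho r_1$. Then $\mathbb Evr_1=0$ and $\mathbb Ev^2=\tilde A_2$. For $\alpha\ge0$ take $y=r_2+\alpha v$, so that $\mathcal R_2=\alpha^2\tilde A_2$. For every matrix $S$,

$$y-g(Sf_1)=(1+\alpha)v+r_1(\rho-\|Su\|).$$

The two terms are orthogonal, and the second vanishes for $S=\rho I$. So the least stitched risk is $(1+\alpha)^2\tilde A_2$, which is the right side of (1).

(ii) Start from the Gaussian pair with these moments. Multiply its residual by $\iota/\sqrt p$, where $\iota$ is an independent Bernoulli$(p)$ variable, and call the result $w$. The second moments are unchanged, and $\mathbb E\|w\|\le(p\tilde A_2)^{1/2}$. Every stitcher satisfies

$$\mathcal E(g,s)\ge\mathbb E\operatorname{Var}\big(\|f_2\|\mid f_1\big)\ge\mathbb E\Big[\|L\xi\|^2+\tilde A_2-\big(\|L\xi\|+\mathbb E\|w\|\big)^2\Big].$$

The right side tends to $\tilde A_2$ as $p\to0$. ∎

These results bear on how stitching experiments are read. A poor score for least squares need not mean that two representations are incompatible, since the head may only be reacting to lost variance. Remark 3 gives a setting in which a rotation provably does better, consistent with the observations of Maystre et al. (2025). Theorem 5 shows that a bias term can matter when the source is narrow.

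## 5 Conclusion

The term $\tilde A_2$ in the stitching bound is optimal when only second moments are known. For Gaussian pairs it can be lowered to $\Phi_t$, provided the source is wide enough or the stitcher has a bias. This is optimal within a factor of two for every pair. It is also asymptotically the best bound in terms of the residual spectrum as $t\to\infty$, uniformly over spectra. We have not determined the exact value for a fixed small $t$ and a given spectrum. The cost of estimating $S_t$ from samples also remains open.

## 6 Appendix

### 6.1 Proofs for Section 3

*Proof of Lemma 1.* The gradient of the objective at $\theta$ is $2c\ge0$. By first-order optimality, $\theta$ maximizes $\langle c,\cdot\rangle$ on $\mathcal P_t$. Since $\theta_ic_i=\eta_ia_i(1-a_i)$, this gives the first identity and both formulas for $\Psi_t$.

Suppose $\theta_i<1$ and $c_i>0$. Then $\sum_j\theta_j=t$, and $c_j\ge c_i$ whenever $\theta_j>0$. Otherwise we could increase $\langle c,\theta\rangle$ by adding or moving mass to coordinate $i$. Hence $\|c\|_{(t)}\ge tc_i$.

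Finally, the objective is concave and vanishes at $0$, and $(1-1/t)\theta\in\mathcal P_{t-1}\subseteq\mathcal P_t$. This gives the last claim. ∎

*Proof of Lemma 2.* By Cauchy–Schwarz,

$$\|\Sigma_{1,2}\|_F^2=\operatorname{Tr}(\Sigma_{1,1}L^TL)\le\|\Sigma_{1,1}\|_F\|M\|_F .$$

So $A\|K_2\|\le\|M\|_F$. Since $\operatorname{Tr}M\Gamma\ge0$, we also have $\|K_2\|^2\ge\|M\|_F^2+\|\Gamma\|_F^2$. Together these give $\|\Gamma\|_F^2\le(1-A^2)\|K_2\|^2$.

The maximum of $\theta(2-\theta)^2$ on $[0,1]$ is $32/27$, attained at $\theta=2/3$. A second use of Cauchy–Schwarz gives

$$\Phi_t^2\le\|\Gamma\|_F^2\max_{\theta\in\mathcal P_t}\sum_i\theta_i^2(2-\theta_i)^2\le\frac{32t}{27}\|\Gamma\|_F^2 .\qquad∎$$

### 6.2 Proofs for Section 4

*Proof of Lemma 3.* Mollification preserves the Lipschitz constant and converges uniformly. So we may assume $g$ is smooth with bounded second derivatives. Take the two pairs independent, and set

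$$(U_x,Y_x)=\sqrt x\,(U',Y')+\sqrt{1-x}\,(U,Y),\qquad 0\le x\le1 .$$

Only the cross-covariance changes with $x$. Writing $J_g$ for the Jacobian, Gaussian integration by parts gives

$$\frac{d}{dx}\mathbb E\langle g(U_x),g(Y_x)\rangle=\mathbb E\operatorname{Tr}\big(J_g(U_x)\,D\,J_g(Y_x)^T\big).$$

At every point, $0\preceq J_g^TJ_g\preceq I$ and $\operatorname{Tr}J_g^TJ_g\le t$. Thus the diagonal of $J_g^TJ_g$ in an eigenbasis of $D$ lies in $\mathcal P_t$, and $\operatorname{Tr}(J_gDJ_g^T)\le\|D\|_{(t)}$. By Cauchy–Schwarz, the derivative above is at most $\|D\|_{(t)}$.

Integrating over $x$ and using the equality of the marginals gives

$$\mathbb E\|g(U)-g(Y)\|^2\le\mathbb E\|g(U')-g(Y')\|^2+2\|D\|_{(t)} .$$

The Lipschitz property finishes the proof. ∎

*Proof of Lemma 4.* **Reductions.** Multiplying $h$ by a uniform random sign leaves $V$ unchanged, so assume its law is symmetric. Let $\pi$ clip each coordinate to $[-R,R]$. Replacing $h$ by $h\circ\pi$ lowers $\sqrt V$ by at most $(\mathbb E\|w-\pi w\|^2)^{1/2}$, which tends to $0$ as $R\to\infty$.

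We may therefore assume that $h$ takes values $h_1,\dots,h_N$ with probabilities $p_j>0$, where $h_j=h_j\circ\pi$ and $\|h_j\|\le H$ everywhere for some $H>0$. In particular, $V\le4H^2$.

**The head.** Fix $\beta\in(0,1/2)$ and put $\alpha=\sqrt{1-4\beta^2}$. Split $[0,\Lambda)$ into intervals of lengths $p_1\Lambda,\dots,p_N\Lambda$, and extend this partition periodically. Let $j(u)$ be the index of the interval containing $u$, and let $\nu(u)$ be the distance from $u$ to the nearest endpoint. Define

$$g(u,b)=\alpha\min\{1,\beta\nu(u)/H\}\;h_{j(u)}(b)+\beta u\,e_1 .$$

This map is $\alpha$-Lipschitz in $b$. It is $2\beta$-Lipschitz in $u$, because the first term vanishes at the endpoints. As $\alpha^2+4\beta^2=1$, we have $g\in\mathcal G_t$.

**A pointwise bound.** Put

$$F_j(\ell,b)=\min\Big\{36H^2,\ \mathbb E_w\|\alpha h_j(b)-\alpha h_j(w)+\ell e_1\|^2\Big\}.$$

We first claim that

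$$\sum_jp_jF_j(\ell,b)\ge\alpha^2V\qquad\text{for all }\ell,b. \tag{8}$$

If $|\ell|\le4H$, the truncation is inactive, and the cross terms cancel by the symmetry of $h$. If $|\ell|>4H$, every $F_j$ is at least $4H^2\ge V$.

Next, suppose $\nu(u)\ge9H/\beta$. We claim that

$$\mathbb E_w\|g(u',b)-g(u,w)\|^2\ge F_{j(u)}\big(\beta(u'-u),b\big)\qquad\text{for all }u',b. \tag{9}$$

If $\beta|u'-u|\le8H$, then $u$ and $u'$ lie in the same interval and both cutoffs equal $1$. The left side is then the expectation in the definition of $F_{j(u)}$. Otherwise the norm on the left is at least $8H-2H=6H$.

**Averaging uniformly over stitchers.** Each $F_j$ is bounded and Lipschitz. It is unchanged if $\ell$ is clipped to $[-8H,8H]$ and $b$ to $[-R,R]^m$. Along any line, each clipped coordinate is monotone and bounded. So the total variation of $F_j$ along a line is bounded by a constant that does not depend on the line.

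Fix an affine stitcher and condition on $w'$. Its output $(u',b)$ is then an affine function of $\zeta$. Let $\varphi$ be the standard Gaussian density, and put

$$G_j(\zeta)=F_j\big(\beta(u'-\sigma\zeta),b\big)\,\varphi(\zeta).$$

The total variation of $G_j$ is at most a constant $C_0$ that does not depend on the stitcher, $w'$, $\sigma$ or $\Lambda$.

The set $E_j=\{\zeta:\ j(\sigma\zeta)=j,\ \nu(\sigma\zeta)\ge9H/\beta\}$ has period $\Lambda/\sigma$. For $\Lambda$ large, its density is $p_j-18H/(\beta\Lambda)\ge(1-\beta)p_j$. Comparing $G_j$ with its mean on each period gives

$$\int_{E_j}G_j\ge(1-\beta)p_j\int_{\mathbb R}G_j-\frac{C_0\Lambda}{\sigma}.$$

Sum over $j$, use (9) and (8), and average over $w'$. Since $w$ is independent of $(\zeta,w')$, this yields

$$\mathcal E(g,s)\ge(1-\beta)(1-4\beta^2)V-\frac{NC_0\Lambda}{\sigma}$$

for every affine $s$. Choose $\beta$ small, then $\Lambda$ large, and then $\sigma$ large. ∎
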